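# Asymptotically Efficient Crowds Through Local Self-Confidence Adaptation with Binary Feedback

Claude

*Autonomous unpublished manuscript*

**Abstract.** A group that pools noisy measurements by French–DeGroot averaging is only as accurate as its distribution of influence allows. Como, Fagnani and Proskurnikov showed that best-response adaptation of self-confidence leads to the best weighted average. Their best responses depend on all centralities and variances, and the best weighted average is statistically efficient only for Gaussian noise.

In this paper, an agent's self-confidence may depend on how far she has moved from her measurement, and it is adapted over a sequence of issues. After each discussion she receives one bit, possibly noisy, indicating whether the consensus was too high or too low. We give an explicit local adaptation rule that uses no knowledge of the network, its size, or the noise laws.

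We prove that, as the crowd grows, this rule attains the Cramér–Rao bound on all but a vanishing fraction of a sufficiently long sequence of issues. The network can be any strongly connected aperiodic directed graph. The errors are independent, and their laws are bounded shifts and rescalings of finitely many unknown densities, each with finite Fisher information and a finite moment of some positive order. For symmetric log-concave noise, one discussion per issue suffices and only self-confidence is adapted. In general, the agents hold two discussions per issue and also adapt their opening opinions. With exact feedback, any number of issues growing faster than $n\log^2(1/\pi_*)$ is enough, where $n$ is the number of agents and $\pi_*$ is the least centrality.

## I. Introduction

The wisdom of crowds depends on how individual judgments are combined. Under French–DeGroot averaging (DeGroot 1974), the consensus weights each agent by her centrality, regardless of her accuracy. A few central agents can therefore spoil the estimate of a large group (Golub & Jackson 2010).

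Como, Fagnani & Proskurnikov (2025) showed that self-confidence can repair this. If each agent tunes the weight on her own opinion to minimize her final variance, then asynchronous best responses converge to inverse-variance weighting on every strongly connected aperiodic network.

That result has two limitations. First, a best response depends on the centralities, variances and self-confidence values of all agents. Second, the outcome is a fixed weighted average. For Laplace noise, its variance is asymptotically twice that of the median used by Galton (1907). For Cauchy noise, it is no better than a single measurement. We ask whether agents who know nothing about the group can become as accurate as a planner who sees every measurement, knows every noise law, and is not restricted to averages.

Related work on influence networks also concerns linear aggregates. Tian, Wang & Bullo (2023) determine when social influence improves the collective estimate. Banerjee & Compte (2023) study strategically chosen Friedkin–Johnsen rules. Tian et al. (2026) optimize susceptibilities when biases are known or measured. Almaatouq et al. (2020) find experimentally that feedback helps adaptive networks. In distributed estimation from data streams, Kar, Moura & Poor (2013) learn the optimal linear gains on undirected graphs, and Bajovic et al. (2026) handle heavy tails with prescribed nonlinearities. Efficiency under an unknown noise law is classical for a central statistician (Stone 1975). We know of no earlier result that obtains it from local adaptation in an influence network.

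### Contributions of this paper

First, we introduce an adaptation rule. In its simplest form, an agent checks whether the truth lay on her side of the consensus. If so, she becomes slightly more self-confident over the range that she conceded. Otherwise, she becomes slightly less so. For unbiased independent Gaussian errors and any fixed number of agents, this rule finds the optimum of Como et al. (2025) on all but a vanishing fraction of issues (Theorem 1).

Second, we prove that the rule makes large crowds efficient (Theorem 2, the main result). The errors are independent and have finitely many shapes, up to bounded shifts and rescalings, each with finite Fisher information and some finite moment. They may be biased, multimodal or heavy-tailed. On all but a vanishing fraction of sufficiently many issues, the consensus is asymptotically normal with the Cramér–Rao variance. This takes one discussion per issue for log-concave noise and two in general. Outside the symmetric log-concave case, opening opinions are adapted too. The truth need never be revealed: comparing the consensus with an independent outside reading, whose error is symmetric and unimodal, is enough.

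The proof rests on two balance laws. The first holds within a discussion and identifies the consensus. The second holds across issues and limits the growth of total self-confidence. Since updates are multiplicative, no agent's concessions can then keep predicting the direction of the collective error. We show that this property forces efficiency, without proving that self-confidence itself converges.

Several ingredients are borrowed. The first balance law is a discrete-time, directed form of the zero-gradient-sum invariant of Lu & Tang (2012). The use of the second follows betting arguments in forecasting (Vovk, Takemura & Shafer 2005; Freeman et al. 2020). The accuracy of the first discussion is given by the antitonic information of Feng et al. (2024). The second discussion learns a one-step correction, as in Stone (1975). The final uniqueness argument uses Stein's equation (Stein 1972) and is in the spirit of Hájek (1972).

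### Structure of the paper

Section II presents the model and the rule. Section III describes the planner's benchmark. Section IV derives the basic inequality and treats finite Gaussian crowds. Section V proves the main theorem, and Section VI gives examples. Two technical proofs are in the Appendix.

### Notational conventions

We write $\mathbf 1$ for the all-ones vector and $\mathbb E[U;A]$ for $\mathbb E[U1_A]$. The function $\mathrm{cl}_R$ clips a real number to $[-R,R]$. The set $\mathcal T^m$ consists of the $C^m$ functions on $\mathbb R$ whose derivative has compact support. Convergence in law is denoted by $\Rightarrow$.

## II. Problem setup and preliminary results

Consider $n\ge2$ agents and an irreducible aperiodic row-stochastic matrix $P$. Its centrality vector $\pi$ is the probability vector with $\pi^\top P=\pi^\top$. Put $\pi_*=\min_i\pi_i$, so that $0<\pi_*\le1/n$.

### A. Measurements and feedback

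The agents face issues $k=1,2,\dots$ with arbitrary unknown states $\theta^k\in\mathbb R$. On issue $k$, agent $i$ measures
$$s_i^k=\theta^k+\xi_i^k .$$
The vectors $\xi^k$ have a common law, and each is independent of everything that precedes issue $k$. We omit $k$ when possible.

**Assumption 1.** Fix $B\ge1$, $\nu\in(0,1]$ and a finite set $\mathcal F$ of absolutely continuous densities $f$ with
$$\int (f')^2/f<\infty,\qquad \int|u|^\nu f(u)\,du<\infty .$$
The errors are $\xi_i=m_i+\sigma_i\zeta_i$, where $|m_i|\le B$, $1/B\le\sigma_i\le B$, and the $\zeta_i$ are independent with densities in $\mathcal F$.

The noise is *symmetric* if all $m_i$ vanish and all densities in $\mathcal F$ are even.

**Assumption 2.** For each consensus $X$, agent $i$ receives a bit $b_i\in\{-1,1\}$. Its conditional mean, given the earlier issues and the current measurements, is $\beta(\theta-X)$. Here $\beta:\mathbb R\to[-1,1]$ is a fixed odd nondecreasing function that is positive and concave on $(0,\infty)$.

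The bits may be public or private. Two cases are of particular interest.

- *Comparison with the truth.* The bit $\operatorname{sgn}(\theta-X)$, with ties broken at random and flipped with probability $p<1/2$, gives $\beta=(1-2p)\operatorname{sgn}$.
- *Comparison with an outside reading.* Let $U$ be an independent error with a bounded symmetric unimodal density. The bit $\operatorname{sgn}(\theta+U-X)$ gives $\beta(t)=\mathbb P(|U|\le t)$ for $t\ge0$, which is Lipschitz.

### B. Discussions with variable self-confidence

A *profile* is a pair $w=(w^+,w^-)$ of bounded, nonnegative, integrable functions on $\mathbb R$. Define
$$\|w\|=\int(w^++w^-),\qquad \psi_w(u)=\int_{-\infty}^u w^+-\int_u^\infty w^-,\qquad \Lambda_w(u)=u+\psi_w(u).$$
Then $|\psi_w|\le\|w\|$, and $\Lambda_w$ is an increasing bijection of $\mathbb R$.

In a *discussion*, agent $i$ has a profile $w_i$, a reference point $s_i$ and an offset $a_i$. Her opinions $x_i(t)$ are defined by
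$$
\begin{aligned}
\Lambda_{w_i}(s_i-x_i(0))&=-a_i,\\
\Lambda_{w_i}(s_i-x_i(t+1))&=\Lambda_{w_i}(s_i-x_i(t))+x_i(t)-\sum_jP_{ij}x_j(t).
\end{aligned}\tag{1}
$$
This is French–DeGroot averaging in which $(w_i^++w_i^-)(u)$ gives the odds of self-confidence at displacement $u$ from the reference point.

**Lemma 1.** The opinions in (1) satisfy
$$x_i(t+1)=z_i(t)x_i(t)+(1-z_i(t))\sum_jP_{ij}x_j(t),\qquad z_i(t)\in[0,1).$$
They converge to a common value $X$, which is the unique solution of
$$\sum_i\pi_i\big[\Lambda_{w_i}(s_i-X)+a_i\big]=0.\tag{2}$$
For fixed profiles and offsets, $X$ is nondecreasing in each $s_i$. Adding a constant to all the $s_i$ adds that constant to $X$.

*Proof.* Let $c_i(t)$ be the mean of $w_i^++w_i^-$ between $s_i-x_i(t)$ and $s_i-x_i(t+1)$, taken to be zero if these points coincide. Then (1) gives the stated recursion with $z_i=c_i/(1+c_i)$.

The profiles are bounded, so every update matrix dominates a fixed positive multiple of $P$. Some power $P^m$ is entrywise positive. Hence the nested intervals $[\min_ix_i(t),\max_ix_i(t)]$ shrink by a fixed factor every $m$ steps, which proves consensus.

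Since $\pi^\top P=\pi^\top$, the sum $\sum_i\pi_i\Lambda_{w_i}(s_i-x_i(t))$ does not depend on $t$. This gives (2). The other claims follow because each $\Lambda_{w_i}$ is strictly increasing. ∎

### C. The adaptation rule

Let $\eta_k=1/(2\sqrt k)$. On issue $k$, *updating $w$ at $u$ with bit $b$* means replacing
$$w^+(v)\ \text{ by }\ w^+(v)\big(1+\eta_kb\,1_{\{v<u\}}\big),\qquad w^-(v)\ \text{ by }\ w^-(v)\big(1-\eta_kb\,1_{\{v>u\}}\big).\tag{3}$$
This changes $\|w\|$ by exactly $\eta_kb\,\psi_w(u)$.

Agent $i$ keeps four profiles $w_{i1},\dots,w_{i4}$. Each issue proceeds as follows.

1. The agents discuss with profiles $w_{i1}$, their measurements as reference points, and zero offsets. Let $X$ be the consensus and $r_i=s_i-X$ the concession of agent $i$.
2. They discuss again, with profiles $w_{i2}$, common reference point $X$, and offsets $a_i=\psi_{w_{i3}}(r_i)+\psi_{w_{i4}}(-r_i)$. Let $\tilde X$ be the consensus and $d=X-\tilde X$.
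3. Agent $i$ updates $w_{i1}$ at $r_i$ with her bit for $X$. She updates $w_{i2},w_{i3},w_{i4}$ at $d,r_i,-r_i$, respectively, with her bit for $\tilde X$.

We write $e=X-\theta$ and $\tilde e=\tilde X-\theta$. The first discussion and the update of $w_{i1}$ do not involve the other profiles, so they can be run alone.

Under the *free start*, all profiles begin at $w^\pm(v)=\exp(-|v|)$. The *truthful start* differs only in that $w_{i1}^+$ is set to zero on $(-\infty,0]$ and $w_{i1}^-$ on $[0,\infty)$.

**Remark 1.** Under the truthful start, $\psi_{w_{i1}}(0)=0$ on every issue. Each agent thus opens the first discussion with her own measurement. Her odds of self-confidence between $0$ and $r_i$ are multiplied by $1+\eta_k$ if her bit has the sign of $r_i$, and by $1-\eta_k$ otherwise.

**Problem statement.** An agent following this rule uses only her measurements, her neighbors' average opinions and her bits. We compare the accuracy of $X$ and $\tilde X$ with that of a fully informed planner. Assumptions 1 and 2 are in force throughout.

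## III. The centralized benchmark

Let $f_i$ be the density of $\xi_i$, and let $\rho_i=-f_i'/f_i$ be its score. Finite Fisher information implies $f_i'\in L^1$. Integration by parts gives
$$\mathbb E[\phi(\xi_i)\rho_i(\xi_i)]=\mathbb E\phi'(\xi_i),\qquad\phi\in\mathcal T^1.\tag{4}$$

Let $\mathcal C_i$ be the closure in $L^2(f_i)$ of the cone of bounded nondecreasing functions. Let $\rho_i^*$ be the projection of $\rho_i$ onto $\mathcal C_i$. The cone contains all constants, so, with all functions evaluated at $\xi_i$,
$$\mathbb E\rho_i^*=0,\qquad \mathbb E[\rho_i\rho_i^*]=\mathbb E(\rho_i^*)^2,\qquad \mathbb E[\phi\rho_i]\le\mathbb E[\phi\rho_i^*]\quad(\phi\in\mathcal C_i).\tag{5}$$
The total Fisher information and the total antitonic information are
$$I=\sum_i\mathbb E\rho_i^2,\qquad J=\sum_i\mathbb E(\rho_i^*)^2\le I .$$
By (4) and (5), $\rho_i^*\ne0$. Assumption 1 therefore keeps $I/n$ and $J/n$ between positive constants. If $f_i$ is log-concave, then $\rho_i^*=\rho_i$. Conversely, $J=I$ only if every $f_i$ is log-concave (Feng et al. 2024, Theorem 2(d)).

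Call a measurable map $T:\mathbb R^n\to\mathbb R$ *equivariant* if $T(s+t\mathbf 1)=T(s)+t$. By Lemma 1, for fixed profiles both $X$ and $\tilde X$ are equivariant functions of $s$, and $X$ is nondecreasing in each coordinate.

**Lemma 2.** If $T$ is equivariant and $G\in\mathcal T^1$, then
$$\mathbb EG'(T(\xi))=\mathbb E\Big[G(T(\xi))\sum_i\rho_i(\xi_i)\Big].\tag{6}$$
If $T$ and $G$ are also nondecreasing, then
$$\mathbb EG'(T(\xi))\le\mathbb E\Big[G(T(\xi))\sum_i\rho_i^*(\xi_i)\Big].\tag{7}$$

*Proof.* Equivariance gives
$$\mathbb EG(T(\xi)+t)=\int G(T(x))\prod_if_i(x_i-t)\,dx .$$
Since $f_i'\in L^1$, the product is differentiable in $t$ as an $L^1$-valued map. Differentiating at $t=0$ gives (6). In the monotone case, independence makes $u\mapsto\mathbb E[G(T(\xi))\mid\xi_i=u]$ nondecreasing, so (5) gives (7). ∎

Letting $G$ approach the identity in (6) yields the Cramér–Rao bound $\mathbb ET(\xi)^2\ge1/I$. The optimum of Como et al. (2025) has variance
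$$V_{\min}=\Big(\sum_i1/\operatorname{Var}\xi_i\Big)^{-1}\ge 1/I,$$
with equality only if all the errors are Gaussian.

## IV. Concessions and collective error

### A. The growth of total self-confidence

Let $w_{ij}^k$ denote the profiles at the beginning of issue $k$.

**Lemma 3.** There is a constant $C$, depending only on $\mathcal F,\nu,B$, such that
$$\mathbb E\log\|w_{ij}^{K+1}\|\le C\log(K/\pi_*)$$
for all $i$, $j$ and $K\ge1$.

*Proof.* Put
$$M^k=\sum_i\pi_i\|w_{i1}^k\|,\qquad \tilde M^k=\sum_i\pi_i\sum_{j=2}^4\|w_{ij}^k\| .$$
Applied to the two discussions, (2) reads
$$\sum_i\pi_i\psi_{w_{i1}}(r_i)=e-\pi^\top\xi,\qquad \sum_i\pi_i\big[\psi_{w_{i2}}(d)+a_i\big]=\tilde e-e .$$
In particular, $|e|\le|\pi^\top\xi|+M^k$.

Let $\mathbb E_k$ denote conditioning on the earlier issues and on $\xi^k$. Since $t\beta(t)\ge0$, the update (3) gives
$$
\begin{aligned}
\mathbb E_kM^{k+1}-M^k&=\eta_k\beta(e)(\pi^\top\xi-e)\le|\pi^\top\xi|,\\
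\mathbb E_k\tilde M^{k+1}-\tilde M^k&=\eta_k\beta(\tilde e)(e-\tilde e)\le|\pi^\top\xi|+M^k .
\end{aligned}
$$
The function $x\mapsto x^\nu$ is concave and subadditive, and $\mathbb E|\pi^\top\xi|^\nu\le Cn$. Induction on $k$ therefore gives
$$\mathbb E(M^k)^\nu\le Cnk,\qquad \mathbb E(\tilde M^k)^\nu\le Cnk^2 .$$
Finally, $\|w_{ij}^k\|\le(M^k+\tilde M^k)/\pi_*$ and $n\le1/\pi_*$. The claim follows from Jensen's inequality for the logarithm. ∎

### B. The basic inequality

Fix a horizon $K$. Independently of the process, let $\kappa$ be uniform on $\{1,\dots,K\}$, and let $\tau$ take each value $k\le K$ with probability proportional to $\eta_k$. Since $\sqrt K/2\le\sum_{k\le K}\eta_k\le\sqrt K$,
$$\mathbb P(\kappa=k)\le2\,\mathbb P(\tau=k).\tag{8}$$
Convergence in probability and uniform integrability thus pass from issue $\tau$ to issue $\kappa$. **From now on, variables without an issue index refer to issue $\tau$.**

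Call $\phi$ a *$D$-test* if it is nondecreasing and $D$-Lipschitz, vanishes at some point, and is constant on each of $(-\infty,-D]$ and $[D,\infty)$.

**Proposition 1.** Let $\varepsilon=K^{-1/2}\log(K/\pi_*)$. For every $D\ge1$ there is $C$, depending only on $D,\mathcal F,\nu,B$, such that every agent $i$ and every $D$-test $\phi$ satisfy
$$\mathbb E[\beta(e)\phi(r_i)]\ge-C\varepsilon,\qquad \mathbb E[\beta(\tilde e)\phi(u)]\ge-C\varepsilon\quad\text{for }u\in\{d,r_i,-r_i\}.$$
Under the truthful start, the first inequality is asserted only when $\phi(0)=0$.

*Proof.* Let $w$ be the relevant profile, updated on issue $k$ at $u^k$ with bit $b^k$. We may assume $\phi\not\equiv0$, so that $V=\int\phi'$ lies in $(0,2D^2]$. Choose a zero $u_0$ of $\phi$, taking $u_0=0$ when $w$ is a first profile under the truthful start. Define
$$q^+=\phi'1_{(u_0,\infty)}/V,\qquad q^-=\phi'1_{(-\infty,u_0)}/V .$$
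Then $\|q\|=1$, $\phi=V\psi_q$ and $q^\pm\le(D_1/V)\,w^{1,\pm}$, where $D_1=D\exp D$.

Apply $\log(1+x)\ge x-x^2$, valid for $|x|\le1/2$, to the factors in (3). Together with Jensen's inequality, this gives
$$\sum_{k\le K}\eta_kb^k\psi_q(u^k)-\sum_{k\le K}\eta_k^2\le\sum_\pm\int q^\pm\log\frac{w^{K+1,\pm}}{w^{1,\pm}}\le\log\frac{D_1\|w^{K+1}\|}{V}.$$
Multiply by $V$ and take expectations. The term $V\log(D_1/V)$ is bounded above, and $\sum_{k\le K}\eta_k^2\le1+\log K$. By Lemma 3,
$$\sum_{k\le K}\eta_k\,\mathbb E[b^k\phi(u^k)]\le C\log(K/\pi_*).$$
The conditional mean of $b^k$ is $-\beta(e^k)$ for the first profile and $-\beta(\tilde e^k)$ for the others. Dividing by $\sum_{k\le K}\eta_k$ completes the proof. ∎

This already recovers the optimum of Como et al. (2025) for Gaussian errors.

**Theorem 1.** Fix $n$ and $P$. Let the errors be independent with laws $N(0,\sigma_i^2)$, and put $\mu_i^*=\sigma_i^{-2}/\sum_j\sigma_j^{-2}$. Under the truthful start,
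$$X^\kappa-\sum_i\mu_i^*s_i^\kappa\to0\quad\text{in probability as }K\to\infty .$$

*Proof.* The consensus lies in the convex hull of the measurements, so $|r_i|\le2\max_j|\xi_j|$. Apply Proposition 1 to $\mathrm{cl}_R$, and let first $K$ and then $R$ tend to infinity. This gives $\liminf_K\mathbb E[\beta(e)r_i]\ge0$.

Put $\bar\xi=\sum_i\mu_i^*\xi_i$ and $\Delta=e-\bar\xi=-\sum_i\mu_i^*r_i$. Then
$$\limsup_K\mathbb E[\Delta\,\beta(\bar\xi+\Delta)]\le0 .$$
By equivariance, $\Delta$ is a function of the profiles and of $\xi-\bar\xi\mathbf 1$. The latter vector is jointly Gaussian with $\bar\xi$ and uncorrelated with it. Hence $\Delta$ is independent of $\bar\xi$.

The expectation above therefore equals $\mathbb E[\Delta\bar\beta(\Delta)]$, where $\bar\beta(t)=\mathbb E\beta(\bar\xi+t)$ is odd and strictly increasing. Thus $\Delta\to0$ in probability, and (8) gives the claim. ∎

## V. Efficiency of large crowds

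We now let $n\to\infty$ with $\mathcal F,\nu,B,\beta$ fixed. Everything else may depend on $n$, and this dependence is suppressed. Define
$$\gamma=\beta(n^{-1/2}),\qquad h(y)=\frac{\beta(y/\sqrt n)}{\gamma},\qquad \langle y\rangle=\min\{|y|,\sqrt n\},\qquad \omega(y)=h(|y|)\langle y\rangle .$$
By Assumption 2, for $y>0$ and $a\ge1$,
$$h(ay)\le ah(y),\qquad \min\{y,1\}\le h(y)\le\max\{y,1\},\qquad h(y)\le h(\langle y\rangle)/\beta(1).\tag{9}$$

The next result turns one-sided inequalities, such as those of Proposition 1, into an exact expansion.

**Proposition 2.** For each $n$, let $Y$ and $Z$ be real random variables. Assume that $v=\mathbb EZ^2$ stays between positive constants, that $Z/\sqrt v\Rightarrow N(0,1)$, and that
$$v\,\mathbb EG'(Y)\le\mathbb E[ZG(Y)]\quad\text{for all nondecreasing }G\in\mathcal T^1.\tag{10}$$
Suppose there is $c\in(0,1]$ such that, for every $\delta>0$, there are sequences of bounded continuous random functions $\Phi$ and random variables $S$ and $Q\ge0$ satisfying:

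- **(a)** $\liminf_n\mathbb E[h(Y)\Phi(Y)]\ge0$;
- **(b)** $\mathbb E(S-Z)^2\le\delta^2$, and $\sup_{|y|\le L}|\Phi(y)-(S-y)|\to0$ in probability for every $L$;
- **(c)** $\operatorname{sgn}(y)\Phi(y)\le Q-c\langle y\rangle$ for all $y$, and the sequence $Qh(Q)$ is uniformly integrable.

Then $Y-Z\to0$ in probability, and the sequence $\omega(Y)$ is uniformly integrable.

*Proof.* See Appendix A. ∎

We also need smooth approximations of the two scores.

**Lemma 4.** Let $\zeta$ have density $f\in\mathcal F$, score $\rho$ and projected score $\rho^*$. There is $c_0>0$ such that, for all sufficiently small $\delta>0$, there are $\phi,\chi\in\mathcal T^2$ with $\phi$ nondecreasing and
$$\mathbb E\phi(\zeta)=\mathbb E\chi(\zeta)=0,\qquad\|\phi-\rho^*\|_{L^2(f)}\le\delta,\qquad\|\chi-\rho\|_{L^2(f)}\le\delta,$$
$$\operatorname{sgn}(t)\,\mathbb E\phi(\zeta-t)\le-c_0\min\{|t|,1\}\quad\text{for all }t.\tag{11}$$
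If $f$ is even, $\phi$ can be chosen odd.

*Proof.* See Appendix B. ∎

We can now state the main result.

**Theorem 2.** For each $n$, let $P$ be any irreducible aperiodic row-stochastic matrix, and let Assumptions 1 and 2 hold. Use the free start or, if the noise is symmetric, either start. Suppose that
$$\frac{K\,\beta(n^{-1/2})^2}{n\log^2(1/\pi_*)}\to\infty,\tag{12}$$
and let $\kappa$ be a uniformly chosen issue among the first $K$. Then, as $n\to\infty$:

**(i)** The first consensus satisfies
$$X^\kappa-\theta^\kappa=\frac1J\sum_i\rho_i^*(\xi_i^\kappa)+o_{\mathbb P}(n^{-1/2}).$$

**(ii)** The second consensus satisfies
$$\tilde X^\kappa-\theta^\kappa=\frac1I\sum_i\rho_i(\xi_i^\kappa)+o_{\mathbb P}(n^{-1/2}),\qquad \sqrt I\,(\tilde X^\kappa-\theta^\kappa)\Rightarrow N(0,1).$$

**(iii)** If $\beta$ is Lipschitz, then also $I\cdot\mathbb E\min\{(\tilde X^\kappa-\theta^\kappa)^2,1\}\to1$.

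If all the noise densities are log-concave, then (ii) and (iii) hold for the first consensus as well.

*Proof.* By (8), it suffices to work at issue $\tau$.

*Step 1: preparation.* Let $\lambda=\log(1/\pi_*)\ge\log n$, and let $H$ be the ratio in (12). Since $\gamma\ge\beta(1)/\sqrt n$, we have $\log K\le\log H+C\lambda$. Therefore
$$\frac{\sqrt n\,\varepsilon}{\gamma}=\frac{\log K+\lambda}{\lambda\sqrt H}\to0.\tag{13}$$
Put
$$Y=\sqrt n\,e,\qquad Z=\frac{\sqrt n}{J}\sum_i\rho_i^*(\xi_i),\qquad \tilde Y=\sqrt n\,\tilde e,\qquad \tilde Z=\frac{\sqrt n}{I}\sum_i\rho_i(\xi_i).$$
The variances of $Z$ and $\tilde Z$ are $n/J$ and $n/I$. Both sums obey Lindeberg's central limit theorem, because their terms are bounded multiples of finitely many square-integrable types. Conditioning on $\tau$ and on the earlier issues, Lemma 2 gives (10) for both $(Y,Z)$ and $(\tilde Y,\tilde Z)$.

Fix a small $\delta$. For each agent, take the functions of Lemma 4 for her density in $\mathcal F$, and put
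$$\phi_i(u)=\sigma_i^{-1}\phi\big((u-m_i)/\sigma_i\big),\qquad \chi_i(u)=\sigma_i^{-1}\chi\big((u-m_i)/\sigma_i\big).$$
These lie within $B\delta$ of $\rho_i^*$ and $\rho_i$ in $L^2(f_i)$. They and their first two derivatives are bounded uniformly in $i$ and $n$. Each has a zero, since it is continuous with mean zero. By (4) and (5),
$$A:=\frac1n\sum_i\mathbb E\phi_i'(\xi_i)=\frac Jn+O(\delta),\qquad \tilde A:=\frac1n\sum_i\mathbb E\chi_i'(\xi_i)=\frac In+O(\delta).$$
Below, $C$ may depend on $\delta$ but not on $n$.

*Step 2: the first discussion.* We check the hypotheses of Proposition 2 for
$$\Phi(y)=\frac1{A\sqrt n}\sum_i\phi_i\big(\xi_i-y/\sqrt n\big),\qquad S=\Phi(0).$$

For (a), the functions $\phi_i/A$ are $D$-tests with $D$ independent of $i$ and $n$. For symmetric noise they vanish at $0$. Since $\xi_i-Y/\sqrt n=r_i$, Proposition 1 gives
$$\mathbb E[h(Y)\Phi(Y)]\ge-C\sqrt n\,\varepsilon/\gamma,$$
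and (13) applies.

For (b), independence and centering give $\mathbb E(S-Z)^2=O(\delta^2)$. This suffices because $\delta$ is arbitrary. The uniform expansion of $\Phi$ follows from Taylor's formula and from $(An)^{-1}\sum_i\phi_i'(\xi_i)\to1$ in probability.

For (c), inequality (11) gives $\operatorname{sgn}(y)\mathbb E\Phi(y)\le-c\langle y\rangle$, with $c\in(0,1]$ independent of $n$ and $\delta$. Put
$$\Gamma(t)=\Phi(t\sqrt n)-\mathbb E\Phi(t\sqrt n),\qquad Q=|\Gamma(0)|+\int_{-1}^1|\Gamma'(t)|\,dt .$$
Then $|\Gamma|\le Q$ on $[-1,1]$, which gives the inequality in (c) for $|y|\le\sqrt n$. It extends to all $y$ because $\Phi$ is nonincreasing.

Each of $\Gamma(0)$ and $\Gamma'(t)$ is $n^{-1/2}$ times a sum of $n$ independent, centered, uniformly bounded variables. Hence $\mathbb EQ^4\le C$, and $Qh(Q)\le Q+Q^2$ is uniformly integrable.

Proposition 2 now proves (i). It also shows that $Y$ is tight and that $\omega(Y)$ is uniformly integrable. The latter fact controls the rare issues on which the first discussion ends far from the truth.

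*Step 3: the second discussion.* Define
$$\Xi(y)=\frac1{\tilde A\sqrt n}\sum_i\chi_i\big(\xi_i-y/\sqrt n\big),\qquad \tilde S=\Xi(0),\qquad \tilde\Phi(y)=\Xi(Y)+\mathrm{cl}_{\sqrt n}(Y-y).$$

For (a), observe that
$$\tilde\Phi(\tilde Y)=\frac1{\sqrt n}\sum_i\Big[\frac{\chi_i(r_i)}{\tilde A}+\mathrm{cl}_1(d)\Big].$$
Integrate the positive and negative parts of $\chi_i'$ from a zero of $\chi_i$. This gives $\chi_i(u)/\tilde A=\phi_{i3}(u)+\phi_{i4}(-u)$, where $\phi_{i3}$ and $\phi_{i4}$ are $D$-tests with $D$ independent of $i$ and $n$. The function $\mathrm{cl}_1$ is also a test. Proposition 1 and (13) give (a) for $\tilde Y$.

For (b), as in Step 2, $\mathbb E(\tilde S-\tilde Z)^2=O(\delta^2)$ and $\Xi(y)=\tilde S-y+o_{\mathbb P}(1)$ uniformly on bounded sets. Since $Y$ is tight, we get, uniformly for $|y|\le L$,
$$\tilde\Phi(y)=(\tilde S-Y)+(Y-y)+o_{\mathbb P}(1)=\tilde S-y+o_{\mathbb P}(1).$$

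For (c), the $\chi_i$ are uniformly bounded and Lipschitz, so $|\Xi(Y)-\tilde S|\le C\langle Y\rangle$. Also,
$$|\mathrm{cl}_{\sqrt n}(Y-y)+\mathrm{cl}_{\sqrt n}(y)|\le2\langle Y\rangle .$$
Thus the inequality in (c) holds with $c=1$ and $\tilde Q=|\tilde S|+C\langle Y\rangle$. By (9),
$$\tilde Qh(\tilde Q)\le C\big(1+\tilde S^2+\omega(Y)\big).$$
The right side is uniformly integrable, by Step 2 and the bound $\mathbb E\tilde S^4\le C$.

Proposition 2 proves (ii) and shows that $\omega(\tilde Y)$ is uniformly integrable.

*Step 4: the remaining claims.* If $\beta$ is Lipschitz, then $\gamma\le C/\sqrt n$. Since $\beta(t)\ge\beta(1)\min\{t,1\}$ for $t\ge0$, it follows that $\langle y\rangle^2\le C\omega(y)$. Hence $n\min\{\tilde e^2,1\}=\langle\tilde Y\rangle^2$ is uniformly integrable, and (ii) gives (iii). For log-concave noise, $\rho_i^*=\rho_i$ and $J=I$, so Step 2 gives the same conclusions for $X$. ∎

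**Remark 2.** The network enters Theorem 2 only through $\log(1/\pi_*)$. If agents weight their neighbors equally on a connected aperiodic undirected graph, then $\pi_*\ge n^{-2}$. In that case (12) holds when $K/(n\log^2n)\to\infty$ for comparison with the truth, and when $K/(n^2\log^2n)\to\infty$ for comparison with an outside reading.

## VI. Examples

Let all agents have the same standard noise density. The table gives the variance of the limit law of $\sqrt n$ times the error, on any networks covered by Theorem 2.

| Noise | Best weighted average | First discussion | Second discussion | Cramér–Rao bound |
|---|---|---|---|---|
| Gaussian | 1 | 1 | 1 | 1 |
| Laplace | 2 | 1 | 1 | 1 |
| Cauchy | inconsistent | about 2.28 | 2 | 2 |

For the Laplace density $\frac12\exp(-|u|)$, the score is $\operatorname{sgn}(u)$. The expansion in Theorem 2(i) is then that of the sample median. Agents who open with their own measurements and adapt only their self-confidence thus reproduce Galton's estimate to first order.

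For Cauchy noise, every fixed weighted average has the law of one measurement. The entry for the first discussion uses $J/I\approx0.878$ (Feng et al. 2024, Example 11).

## VII. Conclusions and future works

Under Assumptions 1 and 2, a local rule driven by binary feedback makes French–DeGroot discussions in a large crowd asymptotically as accurate as a fully informed planner. This holds on every strongly connected aperiodic network, with one discussion per issue for log-concave noise and two in general.

The guarantee concerns all but a vanishing fraction of issues. It assumes that the network stays the same across issues and that each discussion runs to its limit. We have not shown that the number of issues in (12) is optimal. Further open questions are whether efficiency survives a deadline on each discussion, and whether feedback can be removed when the noise is symmetric.

## Appendix

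### A. Proof of Proposition 2

Let $\ell(y)=\int_0^yh$. This function is even, convex and nonnegative. Throughout, $1\le L\le\sqrt n$.

*A comparison of losses.* By (c),
$$h(y)\Phi(y)+\tfrac c2\omega(y)\le h(|y|)\big(Q-\tfrac c2\langle y\rangle\big).$$
The right side can be positive only if $\langle y\rangle<2Q/c$. In that case (9) gives $h(|y|)\le C_1h(Q)$, where $C_1=2/(c\beta(1))$. Hence
$$h(y)\Phi(y)+\tfrac c2\omega(y)\le C_1Qh(Q)\,1_{\{Q>c\langle y\rangle/2\}}.\tag{14}$$

Fix $\alpha>0$, and let $\Omega$ be the event that the supremum in (b) is at most $\alpha$. There are three cases.

- If $|Y|\le L$ and $\Omega$ holds, convexity gives $h(Y)\Phi(Y)+\ell(Y)\le\ell(S)+L\alpha$.
- If $|Y|\le L$ and $\Omega$ fails, (14) gives $h(Y)\Phi(Y)+\ell(Y)\le C_1Qh(Q)+L^2$. The expectation of this bound on the complement of $\Omega$ tends to zero as $n\to\infty$.
- If $|Y|>L$, the right side of (14) at $y=Y$ is at most $C_1Qh(Q)1_{\{Q>cL/2\}}$. Its expectation tends to zero as $L\to\infty$, uniformly in $n$.

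Moreover, $|\ell(S)-\ell(Z)|\le(1+|S|+|Z|)|S-Z|$, so $\mathbb E\ell(S)\le\mathbb E\ell(Z)+O(\delta)$. Add the three cases and use (a). Since $\alpha$ and $\delta$ are arbitrary and $c$ does not depend on them,
$$\limsup_{L\to\infty}\limsup_{n\to\infty}\Big\{\mathbb E[\ell(Y);|Y|\le L]+\tfrac c2\mathbb E[\omega(Y);|Y|>L]-\mathbb E\ell(Z)\Big\}\le0.\tag{15}$$

*Passing to a limit.* Since $\omega(y)\ge L$ for $|y|>L$, (15) shows that $Y$ is tight. By Prokhorov's and Helly's theorems, every subsequence has a further subsequence along which $(Y,Z)\Rightarrow(Y_0,Z_0)$, $v\to v_0>0$, and $h\to h_0$ pointwise. It suffices to prove both conclusions along such a subsequence.

Here $Z_0\sim N(0,v_0)$. The function $h_0$ is positive on $(0,\infty)$ by (9), and $\ell$ converges locally uniformly to $\ell_0(y)=\int_0^yh_0$. The variables $Z^2$ are uniformly integrable, because they converge in law and their means converge to $\mathbb EZ_0^2$. Thus (10) holds for $(Y_0,Z_0,v_0)$, and (15) gives
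$$\mathbb E\ell_0(Y_0)+\tfrac c2\lim_{L\to\infty}\limsup_n\mathbb E[\omega(Y);|Y|>L]\le\mathbb E\ell_0(Z_0)<\infty.\tag{16}$$

*Identifying the limit.* Define $\ell_L(y)=\ell_0(\min\{|y|,L\})$ and
$$g_L(y)=\frac1{v_0}\int_{\min\{|y|,L\}}^Lh_0(t)\exp\Big(\frac{y^2-t^2}{2v_0}\Big)dt,\qquad G_L(y)=\int_0^yg_L .$$
The function $g_L$ is Lipschitz, positive on $(-L,L)$, zero elsewhere, and nondecreasing in $L$. It solves Stein's equation
$$v_0g_L'(y)=yg_L(y)-\ell_L'(y)$$
almost everywhere. Consequently, $F(y,z)=\ell_L(y)+v_0g_L(y)-zG_L(y)$ satisfies
$$F(y,z)-F(z,z)=\int_z^y(t-z)g_L(t)\,dt\ge0 .$$
By (10) and (16), $\mathbb EF(Y_0,Z_0)\le\mathbb E\ell_L(Y_0)\le\mathbb E\ell_0(Z_0)$. Gaussian integration by parts gives $\mathbb EF(Z_0,Z_0)=\mathbb E\ell_L(Z_0)$. Hence
$$\mathbb E\int_{Z_0}^{Y_0}(t-Z_0)g_L(t)\,dt\le\mathbb E\big[\ell_0(Z_0)-\ell_L(Z_0)\big].$$
The left side is nonnegative and nondecreasing in $L$, while the right side tends to zero. The left side therefore vanishes for every $L$. This forces $Y_0=Z_0$ almost surely, so $Y-Z\to0$ in probability.

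It now follows that the tail term in (16) is zero. Since $\omega\le L^2$ on $[-L,L]$, and $\omega$ is bounded for each $n$, the sequence $\omega(Y)$ is uniformly integrable. ∎

### B. Proof of Lemma 4

The set $\mathcal T^2$ is dense in $L^2(f)$, which provides $\chi$. Every bounded nondecreasing function is an $L^2(f)$ limit of nondecreasing elements of $\mathcal T^2$, obtained by clipping the argument and mollifying. This provides $\phi$. Subtracting the means does not increase the distances to $\rho$ and $\rho^*$, because both are centered.

If $f$ is even, then $\rho$ is odd, and so is $\rho^*$ by uniqueness of the projection. We may then replace $\phi$ by its odd part.

It remains to prove (11) with a constant independent of $\delta$. Let $J_f=\mathbb E[\rho(\zeta)\rho^*(\zeta)]>0$ and $\phi_R=\mathrm{cl}_R\circ\phi$. Clipping is a contraction, so
$$\|\phi_R-\rho^*\|_{L^2(f)}\le\delta+\|\mathrm{cl}_R\circ\rho^*-\rho^*\|_{L^2(f)} .$$
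We can therefore fix $R$, depending only on $f$, such that $\mathbb E[\phi_R(\zeta)\rho(\zeta)]\ge J_f/2$ for all small $\delta$. By continuity of translation in $L^1$, there is $t_0\in(0,1]$ such that
$$R\,\|f'(\cdot+a)-f'\|_{L^1}\le J_f/4\quad\text{for }|a|\le t_0 .$$

The function $\phi-\phi_R$ is nondecreasing, and $\mathbb E\phi(\zeta)=0$. Thus, for $0\le t\le t_0$,
$$\mathbb E\phi(\zeta-t)\le\mathbb E\big[\phi_R(\zeta-t)-\phi_R(\zeta)\big]=\int_0^t\!\!\int\phi_R(u)f'(u+a)\,du\,da\le-\frac{J_f}4\,t .$$
The same argument gives $\mathbb E\phi(\zeta-t)\ge J_f|t|/4$ for $-t_0\le t\le0$. Since $t\mapsto\mathbb E\phi(\zeta-t)$ is nonincreasing, (11) holds with $c_0=J_ft_0/4$. ∎
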